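\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\one}{\mathbf 1}
\newcommand{\smin}{\sigma_{\min}}
\newcommand{\lmin}{\lambda_{\min}}
\DeclareMathOperator{\diag}{diag}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{The Distance to Instability of Port-Hamiltonian Systems\\
under Structure-Preserving State Feedback:\\
A Square Law and a Matching Hardness Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Rank conditions decide whether a port-Hamiltonian descriptor system can be stabilized by a static state feedback that keeps its structure and its Hamiltonian. We determine how far this can be improved to an efficient optimization of robustness. For a system with $E=I$ and $\|J-R\|\le1$, let $\rho_*$ be the supremum of the distance to instability over all such feedbacks. Solving a linear system gives a feedback with distance at least $\min\{1,\rho_*\}^2/600$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm achieves an exponent smaller than $2$, even for controllable lossless systems without feedthrough. The square law extends to all descriptor systems with a factor that depends on the gain of the competing feedback. In contrast, the distance to non-passivity for the fixed Hamiltonian is maximized in closed form, and the passivating feedback of Chu and Mehrmann is optimal for it up to a sharp factor $2$.
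\end{abstract}

{\bf Keywords:} Port-Hamiltonian descriptor system, state feedback, distance to instability, passivity radius, hardness of approximation.

{\bf AMS subject classification:} 93B52, 93D09, 68Q17, 15A60

\section{Introduction}\label{sec:intro}

The subject of this paper is the robustness that state feedback can give to a port-Hamiltonian (pH) descriptor system
\begin{equation}\label{ph}
\begin{aligned}
E\dot x&=(J-R)x+(G-P)u,\\
y&=(G+P)^Tx+(S+N)u.
\end{aligned}
\end{equation}
Here $E,J,R\in\R^{n\times n}$, $G,P\in\R^{n\times m}$ and $S,N\in\R^{m\times m}$. The matrices $J$ and $N$ are skew-symmetric, and
\[
E=E^T\ge0,\qquad W=W^T=\begin{bmatrix}R&P\\P^T&S\end{bmatrix}\ge0 .
\]
We abbreviate $A=J-R$, $B=G-P$ and $D=S+N$, and we call the system \emph{lossless} if $W=0$. See \cite{MehU23} for a survey of this model class.

A state feedback $u=Fx+v$ replaces $A$ by $A+BF$ and $W$ by
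\begin{equation}\label{WF}
W_F=\begin{bmatrix}R_F&P_F\\P_F^T&S\end{bmatrix},\qquad
R_F=R-\tfrac12(BF+F^TB^T),\quad P_F=P+\tfrac12F^TD^T .
\end{equation}
We call $F\in\R^{m\times n}$ \emph{admissible} if $W_F\ge0$, that is, if the closed loop is pH with the same Hamiltonian $\frac12x^TEx$. Chu and Mehrmann \cite{ChuM24b} characterized when an admissible feedback makes the closed loop regular, of index at most one and asymptotically stable, and when one makes it strictly passive. Their proofs construct such feedbacks. They left open how to choose the feedback so that the distance to instability, or to non-passivity, is maximal.

We study this problem with the coordinates and the Hamiltonian held fixed. For admissible $F$ we use the quantities
\[
\rho(F)=\inf_{\omega\in\R}\smin(i\omega E-A-BF),\qquad \kappa(F)=\lmin(W_F),
\]
and we write $\rho_*$ and $\kappa_*$ for their suprema over all admissible $F$. The \emph{distance to instability} $\rho(F)$ is positive exactly if the closed-loop pencil is regular, of index at most one and asymptotically stable. It is the infimum of the norms of the complex perturbations of $A+BF$ that destroy one of these properties, see \cite{DuLM13}. The matrix $W_F$ is the symmetric part of
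$\left[\begin{smallmatrix}-(A+BF)&-B\\(G+P)^T+DF&D\end{smallmatrix}\right]$.
Hence $\kappa(F)$ is the norm of the smallest perturbation of these closed-loop coefficients after which the dissipation matrix is not positive definite. We call it the \emph{distance to non-passivity} for the given Hamiltonian. It corresponds to the $X$-passivity radius of \cite{BeaMV19,MehV20} at $X=I$.

Stability radii of a given dissipative Hamiltonian system are analyzed in \cite{BenMPS26,MehMS16}, and robust representations of a given passive system in \cite{BeaMV19,BenPV26,MehV20}. Passivating state feedback with an LQR objective is treated as a nonconvex problem in \cite{GieJH26}. If $E=I$ and the structure need not be preserved, then the distance to instability can be maximized over all stabilizing state feedbacks by means of Riccati equations \cite{HinPT90}.

The closest hardness results that we know concern static output feedback. Stabilization with bounds on the gain \cite{BloT97} and pole placement \cite{Fu04} are NP-hard, and the same has recently been proved for stabilization without bounds \cite{AhmCNT26,BarS26,Liu26,Lof26}. These results do not settle the present problem, in which the admissible feedbacks form a convex set and a stabilizing one is easy to find whenever it exists.

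We address the following two questions.
\begin{itemize}
\item[] \textbf{Question 1}: How close to $\rho_*$ can one get with an admissible feedback that is computed in polynomial time?
\item[] \textbf{Question 2}: What is $\kappa_*$, and how close to it is the feedback of \cite{ChuM24b}?
\end{itemize}
For $E=I$ and $\|A\|\le1$, the answer to Question~1 is a square law. An explicit feedback achieves $\min\{1,\rho_*\}^2/600$, for arbitrary dissipation and feedthrough. Unless $\mathrm P=\mathrm{NP}$, the exponent cannot be lowered, even if $1/600$ is replaced by a factor that is exponentially small in $n$. For general $E$, the same explicit feedback satisfies a square law relative to every admissible feedback of bounded gain. Question~2 is answered by a formula, which shows that the feedback of \cite{ChuM24b} loses at most a factor~$2$.

Section~\ref{sec:prelim} constructs the explicit feedback and the hard systems. Section~\ref{sec:main} contains the theorems, and Section~\ref{sec:concl} lists what remains open.

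\section{Preliminaries}\label{sec:prelim}

All norms are Euclidean or spectral. We write $X^*$ for the conjugate transpose of $X$, $X^+$ for its Moore--Penrose inverse, $e_k$ for the unit vectors and $\one$ for a vector of ones. Running times refer to the Turing model with rational input.

Since $W\ge0$, the matrix $T=S^+P^T$ satisfies
\begin{equation}\label{T}
P^T=ST,\qquad T^TST\le R .
\end{equation}
The first lemma defines the feedback for the square law. For $D=0$ it reduces to damping injection, with $-BF_0$ the orthogonal projector onto the range of~$G$.

\begin{lemma}\label{lem:F0}
Let $\hat B=B+T^TD$. The linear system
\begin{equation}\label{lin}
\begin{bmatrix}S&-D\\D^T&\hat B^T\hat B\end{bmatrix}
\begin{bmatrix}U\\ \Lambda\end{bmatrix}=\begin{bmatrix}0\\ \hat B^T\end{bmatrix}
\end{equation}
has a solution $U,\Lambda\in\R^{m\times n}$. For any solution, put $F_0=-\Lambda$ and $Z=\hat B\Lambda$. Then
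\begin{equation}\label{Z}
Z=Z^T=U^TSU+Z^2,\qquad \hat B^T(I-Z)=D^TU,\qquad BF_0=-Z+T^TSU .
\end{equation}
Moreover, $F_0$ is admissible and $R_{F_0}\ge\frac12(R+Z)$.
\end{lemma}

\begin{proof}
The coefficient matrix in \eqref{lin} has the symmetric part $\diag(S,\hat B^T\hat B)\ge0$. Every left null vector $(u,\lambda)$ therefore satisfies $\hat B\lambda=0$ and annihilates the right-hand side. So \eqref{lin} is solvable.

The second block row is the second identity in \eqref{Z}. Multiplying it by $\Lambda^T$ and using $D\Lambda=SU$ gives $Z^T=U^TSU+Z^TZ$, which proves the first identity. The third follows from $B\Lambda=Z-T^TD\Lambda$.

For $x\in\R^n$ and $v\in\R^m$ let $v'=v+Tx$. By \eqref{WF}, \eqref{T} and $DF_0=-SU$,
\[
\begin{bmatrix}x\\v\end{bmatrix}^TW_{F_0}\begin{bmatrix}x\\v\end{bmatrix}
=x^T(R-T^TST)x+v'^TSv'+x^TZx-v'^TSUx .
\]
The first two terms on the right are nonnegative, and their sum is the quadratic form of $W$. Since $U^TSU\le Z$, we have $v'^TSUx\le\frac12(v'^TSv'+x^TZx)$. Hence $W_{F_0}\ge\frac12\bigl(W+\diag(Z,0)\bigr)\ge0$.
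\end{proof}

The other lemmas prepare a reduction from 3SAT, which is NP-complete for formulas with three distinct variables in every clause \cite{GarJ79}. As in \cite{AhmCNT26}, the formula is first turned into a list of conditions on one gain matrix, and these are then built into one plant. Our conditions are resonances. An oscillator that is coupled to the ports with strength $\varepsilon$ limits the distance to instability to order $\varepsilon^2$, unless the feedback brings the ports into resonance with it. In that case order $\varepsilon$ is possible.

Fix a formula with $p\ge3$ variables. Let $m=2p$, and let the indices $2k-1$ and $2k$ belong to variable $k$. For $\alpha<\beta$ put $v_{\alpha\beta}=(e_\alpha+ie_\beta)/\sqrt2\in\C^m$, and let $v_k=v_{2k-1,2k}$. We form a list of \emph{tests} $(V_j,\Sigma_j)$, $j=1,\dots,\ell$, of two kinds.
\begin{itemize}
\item For all $\alpha<\beta$ that belong to different variables, take $V_j=v_{\alpha\beta}$ and $\Sigma_j=0$.
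\item For each clause, with variables $k_1,k_2,k_3$, take $V_j=[v_{k_1}\ v_{k_2}\ v_{k_3}]$ and $\Sigma_j=\diag(s_1,s_2,s_3)$. Here $s_r=-1$ if variable $k_r$ is negated and $s_r=1$ otherwise.
\end{itemize}
Each $V_j$ has orthonormal columns, and $\ell\ge\max\{12,m\}$. For $K\in\R^{m\times m}$ set
\[
C_j(K)=V_j^*KV_j-i\Sigma_j,\qquad t_k(K)=\tfrac12(K_{2k-1,2k}-K_{2k,2k-1}).
\]
The \emph{assignment of $K$} makes variable $k$ true if and only if $t_k(K)>0$.

\begin{lemma}\label{lem:tests}
(i) If the formula is satisfiable, then there is a real $K_0=-K_0^T$ with $\|K_0\|=1$ such that every $C_j(K_0)$ has a zero column.

(ii) If $K+K^T\ge0$ and $\smin(C_j(K))\le1/12$ for all $j$, then the assignment of $K$ satisfies the formula.
\end{lemma}

\begin{proof}
For real $K$ we have
\begin{equation}\label{vKv}
v_{\alpha\beta}^*Kv_{\alpha\beta}=\tfrac12(K_{\alpha\alpha}+K_{\beta\beta})+\tfrac i2(K_{\alpha\beta}-K_{\beta\alpha}).
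\end{equation}
For $t\in\R^p$ let $K^{t}$ be block diagonal with the blocks
$t_k\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]$. Then $K^tv_k=it_kv_k$. Thus $C_j(K^t)=0$ for tests of the first kind, and $C_j(K^t)=i\diag(t_{k_r}-s_r)_{r=1}^3$ for clauses. This gives (i) if $t\in\{\pm1\}^p$ encodes a satisfying assignment.

For (ii) let $\eta=1/12$ and $t_k=t_k(K)$. By \eqref{vKv},
\[
K_{\alpha\alpha}+K_{\beta\beta}\le2\eta,\qquad \tfrac12|K_{\alpha\beta}-K_{\beta\alpha}|\le\eta
\]
whenever $\alpha$ and $\beta$ belong to different variables. Consider the $6\times6$ principal submatrix of $K-K^t$ that belongs to a clause. Its indices split into three such pairs. So its symmetric part, which is positive semidefinite, has trace and hence norm at most $6\eta$. Its skew-symmetric part has at most four nonzero entries in each row and column, and so has norm at most $4\eta$. It follows that
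\[
\min_r|t_{k_r}-s_r|=\smin(C_j(K^t))\le\eta+10\eta<1 .
\]
Thus some $t_{k_r}$ has the sign $s_r$, and the clause is satisfied.
\end{proof}

We now build the tests into a bank of undamped oscillators, that is, a lossless system in Foster form. Let $0<\varepsilon\le1/2$ be rational and put
\[
\Theta=40\ell^2,\qquad M=2\ell\Theta=80\ell^3,\qquad \omega_j=j\Theta .
\]
Let $\Omega$ consist of the $4\ell$ distinct integers $\pm\omega_j$ and $\pm(\omega_j-1)$. Let the columns of $V_j^\perp$ be an orthonormal basis of the orthogonal complement of the range of $V_j$. We take the columns of $\overline{V_j}$ and unit vectors. To each $\nu\in\Omega$ we attach a coupling matrix $H_\nu$ with $m$ rows by
\[
H_{\omega_j}=\begin{bmatrix}V_j^\perp&\varepsilon V_j\one\end{bmatrix},\qquad
H_{\omega_j-1}H_{\omega_j-1}^*=\Gamma_j,\qquad H_{-\nu}=\overline{H_\nu}.
\]
Here $H_{\omega_j-1}$ is the Cholesky factor of a Hermitian $m\times m$ matrix $\Gamma_j$. These matrices are chosen to cancel the interaction between different tests.

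\begin{lemma}\label{lem:tune}
There are Hermitian matrices $\Gamma_j$ with $I\le\Gamma_j\le MI$ such that
\begin{equation}\label{tune}
\omega_jI+\sum_{\nu\in\Omega\setminus\{\omega_j\}}\frac{H_\nu H_\nu^*}{\nu-\omega_j}=-V_j\Sigma_jV_j^*,\qquad j=1,\dots,\ell .
\end{equation}
They can be computed exactly in time polynomial in $\ell$ and the bit length of $\varepsilon$.
\end{lemma}

\begin{proof}
Separating the term $\nu=\omega_j-1$ turns \eqref{tune} into
\begin{equation}\label{fix}
\Gamma_j=\omega_jI+V_j\Sigma_jV_j^*+\sum_{\nu\in\Omega\setminus\{\omega_j,\,\omega_j-1\}}\frac{H_\nu H_\nu^*}{\nu-\omega_j}.
\end{equation}
Each numerator is some $\Gamma_k$, some $\overline{\Gamma_k}$, or a known Hermitian matrix of norm at most $1$. Each denominator has modulus at least $\Theta/2$. The right-hand side is thus a real affine map on $\ell$-tuples of Hermitian matrices, with Lipschitz constant at most $4\ell/\Theta<1$ in the norm $\max_j\|\Gamma_j\|$.

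On the set where $\|\Gamma_j-\omega_jI\|\le\Theta/2$ for all $j$, we have $I\le\Gamma_j\le MI$. The map sends this set into itself, because
\[
1+4\ell\,\frac{M}{\Theta/2}=1+16\ell^2\le\Theta/2 .
\]
So its unique fixed point lies in this set. Written in real and imaginary parts, \eqref{fix} is a nonsingular rational linear system of polynomial size.
\end{proof}

Consider the system
\begin{equation}\label{bank}
\dot x=-\sum_{\nu\in\Omega}H_\nu\xi_\nu+u,\qquad
\dot\xi_\nu=i\nu\xi_\nu+H_\nu^*x\quad(\nu\in\Omega),
\end{equation}
with state $z=(x,(\xi_\nu)_\nu)$ and output $x$. The unitary substitution $\xi_{\pm\nu}=(a_\nu\pm ib_\nu)/\sqrt2$, $\nu>0$, makes its coefficients real. The result is a system \eqref{ph} with
\begin{equation}\label{class}
E=I,\qquad R=0,\qquad P=0,\qquad S=N=0,\qquad G=\begin{bmatrix}I_m\\0\end{bmatrix}.
\end{equation}
Its order $n$ does not depend on $\varepsilon$ and satisfies $\ell\le n\le5\ell^2$. The block row $H=[H_\nu]_{\nu\in\Omega}$ has $\|H\|^2\le4\ell M$, so
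\[
\|H\|\le M,\qquad \|J\|\le\ell\Theta+\|H\|\le M-1 .
\]
For systems of the form \eqref{class}, the lower right block of $R_F$ vanishes. The admissible feedbacks are therefore exactly
\[
F=\begin{bmatrix}-K&0\end{bmatrix},\qquad K\in\R^{m\times m},\quad K+K^T\ge0,
\]
and we write $\rho(K)$ for $\rho(F)$.

\begin{lemma}\label{lem:gap}
The system \eqref{bank} has the following properties.

(i) If $K+K^T\ge0$ and $\rho(K)>36\varepsilon^2$, then the assignment of $K$ satisfies the formula.

(ii) If the formula is satisfiable and $K_0$ is as in Lemma~\ref{lem:tests}, then $\rho(K_0+\varepsilon I)\ge\varepsilon/(400M^4)$.
\end{lemma}

\begin{proof}
We work in the complex coordinates of \eqref{bank}, which does not change singular values. Let $L_K(\omega)=i\omega I-J+GKG^T$. The components of $f=L_K(\omega)z$ are
\begin{equation}\label{res}
f_0=(i\omega I+K)x+\sum_\nu H_\nu\xi_\nu,\qquad f_\nu=i(\omega-\nu)\xi_\nu-H_\nu^*x .
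\end{equation}
For a given $j$ we split $\xi_{\omega_j}=(\zeta,w)$, where the scalar $w$ belongs to the column $\varepsilon V_j\one$. The corresponding entry of $f$ is denoted by $f_w$.

Given a vector $q$ and a scalar $w$, define $z_j(K,q,w)$ by
\[
x=V_jq,\qquad \zeta=-(V_j^\perp)^*Kx,\qquad
\xi_\nu=\frac{H_\nu^*x}{i(\omega_j-\nu)}\quad(\nu\ne\omega_j).
\]
For this vector and $\omega=\omega_j$, equation \eqref{tune} gives
$f_0=Kx-iV_j\Sigma_jq+V_j^\perp\zeta+\varepsilon wV_j\one$. Since $V_j^\perp\zeta=-(I-V_jV_j^*)Kx$ and $(V_j^\perp)^*x=0$, we obtain
\begin{equation}\label{key}
f_0=V_j\bigl(C_j(K)q+\varepsilon w\one\bigr),\qquad f_w=-\varepsilon\one^Tq,
\end{equation}
and all other entries of $f$ vanish.

(i) Suppose that the assignment of $K$ does not satisfy the formula. By Lemma~\ref{lem:tests}, $\smin(C_j(K))>1/12$ for some $j$. Take $q=-\varepsilon C_j(K)^{-1}\one$ and $z=z_j(K,q,1)$. Then $\|z\|\ge1$, and \eqref{key} gives $f_0=0$ and $|f_w|\le36\varepsilon^2$. Hence $\rho(K)\le36\varepsilon^2$. No bound on $\|K\|$ is needed here.

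(ii) Let $K=K_0+\varepsilon I$ and $\theta=1/(20M^2)$. Suppose that $\|z\|=1$ and that $f=L_K(\omega)z$ satisfies $\|f\|\le\theta^2\varepsilon$. We derive a contradiction. As the system is real, we may assume $\omega\ge0$. From $\varepsilon\|x\|^2=\operatorname{Re}z^*f$ we get $\|x\|\le\theta$. Also $\omega\le\|f\|+\|J\|+\|K\|\le M+2$, so $\|i\omega I+K\|\le2M$.

We first show that $z$ has a large component in one weakly coupled oscillator. Let $\mu>0$ be an element of $\Omega$ nearest to $\omega$, and let $\xi'$ collect the $\xi_\nu$ with $\nu\ne\mu$. For these $\nu$ we have $|\omega-\nu|\ge1/2$. Thus \eqref{res} yields
\begin{gather*}
\|\xi'\|\le2(\theta+M\theta)\le4M\theta,\qquad
\|\xi_\mu\|\ge1-\theta-4M\theta\ge\tfrac34,\\
\|H_\mu\xi_\mu\|\le\theta+2M\theta+4M^2\theta\le5M^2\theta=\tfrac14 .
\end{gather*}
Since $\Gamma_j\ge I$, this excludes $\mu=\omega_j-1$. Hence $\mu=\omega_j$ for some $j$. Then $\|\zeta\|\le\|H_\mu\xi_\mu\|\le1/4$, and so $|w|\ge1/2$. The equation $f_w=i(\omega-\omega_j)w-\varepsilon\one^TV_j^*x$ now gives
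\begin{equation}\label{close}
|\omega-\omega_j|\le2(\theta^2+\sqrt3\,\theta)\varepsilon\le4\theta\varepsilon .
\end{equation}

Next we use the resonance. Choose $r$ with $C_j(K_0)e_r=0$ and let $\varphi=z_j(K_0,e_r,0)$. Then $\|\varphi\|\le M+2\le2M$. By \eqref{key}, the only nonzero entry of $L_{K_0}(\omega_j)\varphi$ is $-\varepsilon$, in the position of $w$. The matrix $L_{K_0}(\omega_j)$ is skew-Hermitian, so $\varphi^*L_{K_0}(\omega_j)z=\varepsilon w$. Consequently
\[
\varphi^*f=\varepsilon w+i(\omega-\omega_j)\varphi^*z+\varepsilon(V_je_r)^*x .
\]
With \eqref{close} it follows that
\[
\tfrac12\le|w|\le2M\theta^2+8M\theta+\theta\le11M\theta<\tfrac12,
\]
a contradiction. Hence $\rho(K)\ge\theta^2\varepsilon$.
\end{proof}

\section{Main Results}\label{sec:main}

The answer to Question~1 has two halves. We start with what can be achieved. The normalization $\|A\|\le1$ is obtained by dividing all coefficients by a constant, which does not change the admissible feedbacks. The loss of a square is familiar from resolvent estimates for damped waves, see \cite{AnaL14}. The additional point here is the comparison with all admissible feedbacks in the presence of feedthrough.

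\begin{theorem}\label{thm:square}
Consider a system \eqref{ph} with $\|A\|\le1$, and let $F_0$ be the admissible feedback of Lemma~\ref{lem:F0}. Then $\|BF_0\|\le3/2$, and every admissible $F$ satisfies
\begin{equation}\label{sq1}
\rho(F_0)\ge\frac1{600}\left(\frac{\rho(F)}{1+\|BF\|}\right)^2 .
\end{equation}
If $E=I$, then moreover
\begin{equation}\label{sq2}
\rho(F_0)\ge\frac1{600}\min\{1,\rho_*\}^2 .
\end{equation}
\end{theorem}

\begin{proof}
By \eqref{Z} we have $0\le Z\le I$ and $U^TSU=Z-Z^2\le\frac14I$. By \eqref{T} and $\|R\|\le\|A\|$ we have $\|S^{1/2}T\|\le1$. The bound on $\|BF_0\|$ follows from \eqref{Z}.

Let $F$ be admissible with $\rho=\rho(F)>0$, and let $g=\|BF\|$. Taking $\omega=0$ shows that $\rho\le1+g$. Both claims are therefore trivial if $\rho(F_0)\ge1/9$. Otherwise take any $t$ with $\rho(F_0)^{1/2}<t\le1/3$. There are $\omega\in\R$ and a unit vector $z\in\C^n$ such that, with $L=i\omega E-A$,
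\[
\|(L-BF_0)^*z\|\le t^2 .
\]
Let $a=(z^*Rz)^{1/2}$ and $b=(z^*Zz)^{1/2}$. The Hermitian part of $L-BF_0$ is $R_{F_0}$, so Lemma~\ref{lem:F0} gives $a^2+b^2\le2t^2$. By \eqref{T} and \eqref{Z},
\[
\|Zz\|\le b\le\tfrac32t,\qquad \|S^{1/2}Uz\|\le b,\qquad \|S^{1/2}Tz\|\le a,
\]
and hence
\[
\|L^*z\|\le t^2+\|(BF_0)^Tz\|\le t^2+b+\tfrac12a\le2t .
\]
Put $z'=z-Zz$ and $u=Uz-Tz'$. Then
\[
\|Pu\|\le\|S^{1/2}u\|\le a+2b\le4t .
\]
The second identity in \eqref{Z} gives $B^Tz'=D^Tu$, so by \eqref{WF}
\begin{equation}\label{transfer}
(BF)^Tz'=2P_Fu-2Pu .
\end{equation}

The vector $P_Fu$ may be large, but admissibility controls it after the resolvent is applied. Let $L_F=L-BF$, so that $\|L_F^{-1}\|\le1/\rho$. For a unit vector $h$ and $q=L_F^{-1}h$ we have $q^*R_Fq=\operatorname{Re}q^*h\le1/\rho$. Since $W_F\ge0$, also $|q^*P_Fu|^2\le(q^*R_Fq)(u^*Su)$. Maximizing over $h$ gives
\begin{equation}\label{dual}
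\|(L_F^*)^{-1}P_Fu\|\le4t/\sqrt\rho .
\end{equation}

By \eqref{transfer}, $L_F^*z=L^*z-(BF)^TZz+2Pu-2P_Fu$. Applying $(L_F^*)^{-1}$ and using \eqref{dual}, we get
\[
1\le\frac{(10+\frac32g)t}{\rho}+\frac{8t}{\sqrt\rho}.
\]
As $\sqrt\rho\le1+g$, this implies $\rho\le18(1+g)t$. Letting $t^2$ decrease to $\rho(F_0)$ proves \eqref{sq1}.

Now let $E=I$. Then $|\omega|\le\|L^*z\|+\|A\|\le2$, so $\|L\|\le3$ and $\|L^*z'\|\le\frac{13}2t$. From $L_F^*z'=L^*z'+2Pu-2P_Fu$ we obtain in the same way
\[
1-\tfrac32t\le\|z'\|\le\frac{29t}{2\rho}+\frac{8t}{\sqrt\rho}.
\]
Hence $\min\{1,\rho\}\le24t$. Since $24^2<600$ and $F$ was arbitrary, \eqref{sq2} follows.
\end{proof}

For rational data, $F_0$ is computed in polynomial time. By \eqref{sq1} it makes the closed loop regular, of index at most one and asymptotically stable whenever some admissible feedback does. Our main result is that no efficient method has a better exponent than $F_0$, unless $\mathrm P=\mathrm{NP}$.

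\begin{theorem}\label{thm:hard}
Fix $\delta\in(0,1)$ and an integer $d\ge1$, and let $c_n=2^{-n^d}$. Consider controllable systems of the form \eqref{class} with rational $J$ and $\|J\|\le1$, together with a rational number $\tau\in(0,1)$. It is NP-hard to distinguish between the following cases.
\begin{itemize}
\item[(Y)] Some admissible $F$ with $\|BF\|\le1$ has $\rho(F)\ge\tau$.
\item[(N)] $\rho_*<c_n\tau^{2-\delta}$.
\end{itemize}
Moreover, unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm returns for every such system an admissible $F$ with
\begin{equation}\label{better}
\rho(F)\ge c_n\min\{1,\rho_*\}^{2-\delta}.
\end{equation}
For $c_n=n^{-d}$, both statements hold even if all numerators and denominators in the input are bounded by a polynomial in $n$.
\end{theorem}

\begin{proof}
Given a formula, let $n$ and $M$ be as in Section~\ref{sec:prelim}. Let
\[
\tau=(2M^{12}/c_n)^{-\lceil1/\delta\rceil},\qquad \varepsilon=M^6\tau .
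\]
These numbers have polynomial bit length and satisfy
\begin{equation}\label{tau}
\varepsilon\le M^{-5},\qquad M^{12}\tau^2<c_n\tau^{2-\delta}.
\end{equation}

Let $J$ be the real skew-symmetric matrix of \eqref{bank}. Its nonzero entries are the integers $\pm\nu$ and, up to sign, the real and imaginary parts of the entries of $\sqrt2H_\nu$. By Lemma~\ref{lem:tune} and exact $LDL^*$ factorizations of the $\Gamma_j$, the latter are signed square roots of rational numbers that can be computed in polynomial time. Let $Q=\lceil n/\varepsilon^2\rceil$. We approximate these entries by multiples of $1/Q$ with error at most $1/Q$, keeping skew-symmetry. This gives a rational matrix $J'$ with $\|J'-J\|\le\varepsilon^2$. The instance is the system \eqref{class} with the matrix $J'/M$, whose norm is at most~$1$.

The matrix $J'$ again has the form \eqref{bank}, with couplings $H_\nu'$ such that $\|H_\nu'-H_\nu\|\le\varepsilon^2$. These have full column rank, because $\smin(H_\nu)\ge\varepsilon$. An eigenvector of $J'$ with $x=0$ would be supported on a single $\xi_\nu$ and satisfy $H_\nu'\xi_\nu=0$, which is impossible. Since $J'$ is skew-symmetric, the instance is controllable by the Hautus test.

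The admissible feedbacks do not depend on $J$. Replacing $J$ by $J'$ changes each $\rho(K)$ by at most $\varepsilon^2$. Dividing $J'$ and $K$ by $M$ divides the distance by $M$ and keeps the assignment of $K$. Lemma~\ref{lem:gap} therefore has two consequences for the instance.

First, if the formula is satisfiable, then the gain $(K_0+\varepsilon I)/M$ has norm at most $1$ and achieves a distance of at least
\[
\frac1M\Bigl(\frac{\varepsilon}{400M^4}-\varepsilon^2\Bigr)\ge\frac{\varepsilon}{M^6}=\tau,
\]
where we used $\varepsilon\le M^{-5}$ and $M\ge800$. So (Y) holds.

Second, $37\varepsilon^2/M\le M^{12}\tau^2$. So for every admissible $F=[-K\ \ 0]$ with $\rho(F)>M^{12}\tau^2$, the assignment of $K$ satisfies the formula. If the formula is unsatisfiable, then $\rho_*\le M^{12}\tau^2$, and (N) holds by \eqref{tau}. This proves NP-hardness.

On a satisfiable formula, an algorithm with the guarantee \eqref{better} returns a feedback with $\rho(F)\ge c_n\tau^{2-\delta}>M^{12}\tau^2$. Evaluating the formula at the assignment of this feedback then decides 3SAT in polynomial time.

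Finally, if $c_n=n^{-d}$, then $M$, $1/\tau$ and $Q$ are integers bounded by a polynomial in $n$. The entries of $J'/M$ are multiples of $1/(MQ)$ in $[-1,1]$.
\end{proof}

In particular, it is NP-hard to approximate $\rho_*$ within the factor $2^{n^d}$. Since the feedback in (Y) has gain at most $1$, the theorem rules out a smaller exponent in \eqref{sq1} as well as in \eqref{sq2}. For the systems \eqref{class} the admissible feedbacks are the output feedbacks $u=-Ky$ with $K+K^T\ge0$. The lower bound therefore also applies to the structure-preserving proportional output feedback studied in \cite{ChuM24a}.

\begin{remark}
Theorem~\ref{thm:hard} remains true if the distance to instability is defined with real perturbations only. This can only increase the distance, so (Y) is unaffected. In the proof of Lemma~\ref{lem:gap}(i), let $w'$ be the last entry of $\xi_{-\omega_j}$. Then $|w'|\le18\varepsilon^2/\omega_j\le1/2$. Let $\Delta$ act on the coordinates $(w,w')$ by
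\[
\begin{bmatrix}\alpha&\beta\\ \bar\beta&\bar\alpha\end{bmatrix},\qquad
\alpha=\frac{f_w}{1-|w'|^2},\quad \beta=-\alpha\overline{w'},
\]
and by zero elsewhere. Then $\Delta$ is real in the real coordinates, $\Delta z=f$, and $\|\Delta\|\le2|f_w|$. So the constants $36$ and $37$ become $72$ and $73$, and the proof of the theorem is unchanged.
\end{remark}

We turn to Question~2. If $S$ is singular, then $\kappa(F)=0$ for every admissible $F$. So let $S>0$, which makes $D$ invertible. The next proof applies the congruence used in \cite{ChuM24b} to a shifted matrix. It is an instance of the elimination lemma for linear matrix inequalities \cite{GahA94}.

\begin{theorem}\label{thm:pass}
Consider a system \eqref{ph} with $S>0$. Let $B_1=BD^{-1}$ and
\[
R_c=R+B_1P^T+PB_1^T+B_1SB_1^T,\qquad
F^{(t)}=-2D^{-1}\bigl(P^T+(S-tI)B_1^T\bigr).
\]
Then
\begin{equation}\label{kappa}
\kappa_*=\min\bigl\{\lmin(S),\ \lmin\bigl((I+B_1B_1^T)^{-1}R_c\bigr)\bigr\},
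\end{equation}
and this value is attained by the admissible feedback $F^{(\kappa_*)}$. The feedback $F^{(0)}$, which is the one given in \cite{ChuM24b}, satisfies $\kappa(F^{(0)})\ge\kappa_*/2$. The constant $1/2$ cannot be increased.
\end{theorem}

\begin{proof}
With $X=\left[\begin{smallmatrix}I&B_1\\0&I\end{smallmatrix}\right]$ we have
\[
X(W_F-tI)X^T=\begin{bmatrix}R_c-t(I+B_1B_1^T)&Y\\Y^T&S-tI\end{bmatrix},
\qquad Y=P+B_1(S-tI)+\tfrac12F^TD^T .
\]
The diagonal blocks do not depend on $F$, and $Y=0$ for $F=F^{(t)}$. So some $F$ satisfies $W_F\ge tI$ if and only if both diagonal blocks are positive semidefinite, and then $F^{(t)}$ does. Since $W\ge0$, this is the case for $t=0$. The largest such $t$ is given by \eqref{kappa}.

A positive semidefinite $2\times2$ block matrix is at most twice its block diagonal part. Hence
\[
XW_{F^{(0)}}X^T=\diag(R_c,S)\ge\kappa_*\diag(I+B_1B_1^T,I)\ge\tfrac12\kappa_*XX^T,
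\]
which gives $\kappa(F^{(0)})\ge\kappa_*/2$.

For the last claim take $n=m=1$, $E=R=S=1$, $J=N=P=0$ and $G=\beta$. Then $\kappa_*=1$, whereas
\[
W_{F^{(0)}}=\begin{bmatrix}1+2\beta^2&-\beta\\-\beta&1\end{bmatrix},\qquad
\kappa(F^{(0)})\le\frac{\det W_{F^{(0)}}}{1+2\beta^2}=\frac{1+\beta^2}{1+2\beta^2}.
\]
The last quotient tends to $1/2$ as $\beta\to\infty$.
\end{proof}

\section{Conclusions and Future Work}\label{sec:concl}

With the coordinates and the Hamiltonian fixed, the two robustness problems raised in \cite{ChuM24b} have different answers. The distance to non-passivity $\kappa$ is maximized by an explicit feedback, which gains at most a factor $2$ over the known one. Maximizing the distance to instability is NP-hard, already for controllable lossless systems with $E=I$. For normalized systems with $E=I$, a constant times $\min\{1,\rho_*\}^2$ can be guaranteed in polynomial time, and no smaller exponent can unless $\mathrm P=\mathrm{NP}$.

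In the hard systems the number of inputs grows with the formula, so the complexity for a fixed number of inputs is not settled here. We also do not know whether, for general $E$, some efficiently computable feedback satisfies a square law without the gain factor in \eqref{sq1}. Finally, our results do not cover stability radii under structure-preserving perturbations \cite{BenMPS26,MehMS16}, or the distance to non-passivity when the perturbed system may have a different storage function.

\begin{thebibliography}{99}

\bibitem{AhmCNT26} A.~A. Ahmadi, A.~Chaudhry, I.~Narang, and Y.~Tang. Complexity of output feedback stabilization. arXiv:2609.20636, 2026.

\bibitem{AnaL14} N.~Anantharaman and M.~L\'eautaud. Sharp polynomial decay rates for the damped wave equation on the torus. With an appendix by S.~Nonnenmacher. \emph{Anal. PDE}, 7:159--214, 2014.

\bibitem{BarS26} G.~Barkai and I.~Shames. On the NP-hardness of unconstrained static output feedback stabilization. arXiv:2609.38728, 2026.

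\bibitem{BeaMV19} C.~Beattie, V.~Mehrmann, and P.~Van Dooren. Robust port-Hamiltonian representations of passive systems. \emph{Automatica}, 100:182--186, 2019. See also arXiv:1801.05018.

\bibitem{BenMPS26} P.~Benner, V.~Mehrmann, A.~Prajapati, and P.~Sharma. Characterization of stability radii for robustly asymptotically stable dissipative Hamiltonian differential-algebraic systems. arXiv:2605.13891, 2026.

\bibitem{BenPV26} P.~Benner, A.~Prajapati, and P.~Van Dooren. Robust forms for passive descriptor systems. arXiv:2609.39465, 2026.

\bibitem{BloT97} V.~Blondel and J.~N. Tsitsiklis. NP-hardness of some linear control design problems. \emph{SIAM J. Control Optim.}, 35:2118--2127, 1997.

\bibitem{ChuM24a} D.~Chu and V.~Mehrmann. Stabilization of linear port-Hamiltonian descriptor systems via output feedback. arXiv:2403.18967, 2024.

\bibitem{ChuM24b} D.~Chu and V.~Mehrmann. Asymptotic stability and strict passivity of port-Hamiltonian descriptor systems via state feedback. arXiv:2406.08994, 2024.

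\bibitem{DuLM13} N.~H. Du, V.~H. Linh, and V.~Mehrmann. Robust stability of differential-algebraic equations. In \emph{Surveys in Differential-Algebraic Equations I}, pages 63--95. Springer, 2013.

\bibitem{Fu04} M.~Fu. Pole placement via static output feedback is NP-hard. \emph{IEEE Trans. Automat. Control}, 49:855--857, 2004.

\bibitem{GahA94} P.~Gahinet and P.~Apkarian. A linear matrix inequality approach to $H_\infty$ control. \emph{Internat. J. Robust Nonlinear Control}, 4:421--448, 1994.

\bibitem{GarJ79} M.~R. Garey and D.~S. Johnson. \emph{Computers and Intractability}. Freeman, 1979.

\bibitem{GieJH26} A.~Gie{\ss}ler, P.~Jan\'e-Soneira, and S.~Hohmann. Towards optimal passive feedback control of LTI systems under LQR performance. arXiv:2604.14854, 2026.

\bibitem{HinPT90} D.~Hinrichsen, A.~J. Pritchard, and S.~B. Townley. Riccati equation approach to maximizing the complex stability radius by state feedback. \emph{Internat. J. Control}, 52:769--794, 1990.

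\bibitem{Liu26} Z.~Liu. Computational complexity of static output feedback stabilization. arXiv:2610.00390, 2026.

\bibitem{Lof26} J.~L\"ofberg. Static output-feedback stabilization is NP-hard. arXiv:2609.16886, 2026.

\bibitem{MehMS16} C.~Mehl, V.~Mehrmann, and P.~Sharma. Stability radii for linear Hamiltonian systems with dissipation under structure-preserving perturbations. \emph{SIAM J. Matrix Anal. Appl.}, 37:1625--1654, 2016.

\bibitem{MehU23} V.~Mehrmann and B.~Unger. Control of port-Hamiltonian differential-algebraic systems and applications. \emph{Acta Numer.}, 32:395--515, 2023.

\bibitem{MehV20} V.~Mehrmann and P.~Van Dooren. Optimal robustness of port-Hamiltonian systems. \emph{SIAM J. Matrix Anal. Appl.}, 41:134--151, 2020.

\end{thebibliography}

\end{document}
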